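\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbf{Z}_+}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Cp}{$(\mathrm{C}_+)$}
\newcommand{\Cm}{$(\mathrm{C}_-)$}

\title{Birth-death processes with general catastrophes:\\ real spectrum and rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper classifies the catastrophe mechanisms that behave well for all birth and death rates. A birth-death process is here a reversible nearest-neighbour chain on a connected, locally finite graph. A mechanism is any conservative $q$-matrix with finitely supported rows that is added to its generator, and only non-explosive processes are considered. We give an explicit necessary and sufficient condition for the transition probabilities to be signed mixtures of real exponentials for all rates. The same condition with its inequality reversed is necessary and sufficient for the catastrophes never to lower the exponential convergence rate of a positive recurrent process. On a graph with at least three vertices and no cut vertex, such as $\Z^d$ with $d\geq2$, either property characterizes state-independent resetting. On $\Z$, catastrophes that cut the population down to fixed levels also have both properties, and we express their transition function through a process without catastrophes. They cannot be detected from the visits to $0$, but these visits and the law of the first effective catastrophe time together determine all the rates.
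\end{abstract}

\noindent{\small AMS 2020 Subject Classification: Primary 60J27; Secondary 60J35}

\section{Introduction}

Birth-death processes owe much of their tractability to reversibility. It makes every transition probability a signed mixture of real exponentials, as in the formula of Karlin and McGregor~\cite{KM}, and it gives a variational description of the rate of convergence. We refer to Anderson~\cite{A} and Chen~\cite{C} for the general theory. Catastrophes usually destroy reversibility.

The best understood catastrophes send the process to a given state at a rate that does not depend on the current state. Pakes~\cite{P}, Economou and Fakinos~\cite{EF} and Di Crescenzo et al.~\cite{DGNR} studied such resetting. Li~\cite{L} took two target states and, for arbitrary birth and death rates, expressed the transition function and the law of the first effective catastrophe through the process without catastrophes. Resetting shifts the nonzero eigenvalues to the left by a constant (Rose et al.~\cite{RTLG}), so it keeps the spectrum real and speeds up convergence. Wang and Lu~\cite{WL} characterized it among age-dependent mechanisms by the form of the completion time transform.

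Less is known about state-dependent catastrophes. Brockwell, Gani and Resnick~\cite{BGR} treated binomial, geometric and uniform catastrophes for particular rates. Choi and Patie~\cite{CP1,CP2} used Siegmund duality and similarity to obtain sufficient conditions for a non-reversible chain to have real eigenvalues. Baake et al.~\cite{BCDW} related catastrophes with equal rates to all lower states to birth-death processes with killing. Hwang, Hwang-Ma and Sheu~\cite{HHS} showed that diffusions are accelerated by non-reversible drifts that preserve the stationary law, which catastrophes in general do not.

In this paper we determine all catastrophe mechanisms that share one of the two properties of resetting for all birth and death rates. Theorem~\ref{th:real} settles the question for real exponentials, and Theorem~\ref{th:gap} settles it for the rate of convergence. Both hold on an arbitrary connected, locally finite graph, so they cover reversible multi-type populations. To our knowledge neither classification was known, even on $\Z=\{0,1,2,\dots\}$. On $\Z$ we also extend the transition formula of~\cite{L} to infinitely many types of catastrophe (Theorem~\ref{th:line}), and we decide when catastrophes can be told apart from natural deaths (Section~4).

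We first describe the model. Let $G$ be a connected, locally finite simple graph on a finite or countable set $E$ with $|E|\geq3$. We write $x\sim y$ for adjacent states. A \emph{bridge} is an edge that lies on no cycle.

\begin{definition}
A \emph{birth-death matrix} on $G$ is a conservative $q$-matrix $\hat Q=(\hat q_{xy})$ whose off-diagonal entries are
\[
\hat q_{xy}=\begin{cases} w_{xy}/m_x,& x\sim y,\\ 0,&\text{otherwise},\end{cases}
\qquad\text{with } m_x>0,\quad w_{xy}=w_{yx}>0 .
\]
A \emph{catastrophe matrix} is any conservative $q$-matrix $Q_d=(c_{xy})$ on $E$ with finitely many nonzero entries in each row. When
\begin{equation}
Q=\hat Q+Q_d
\end{equation}
is regular (non-explosive), the $Q$-process $\{N_t:t\geq0\}$ is called a \emph{birth-death process with catastrophes}. We write $p_{xy}(t)$ for its transition probabilities and $\pi_{xy}(\lambda)$ for their Laplace transforms, and put
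\[
\gap(Q)=\sup\{\eta\geq0:\ p_{xy}(t)-p_{xy}(\infty)=O(e^{-\eta t})\text{ for all }x,y\in E\}.
\]
The corresponding objects for $\hat Q$ carry a hat.
\end{definition}

On $\Z$ with its usual edges, $\hat Q$ is an ordinary birth-death matrix with arbitrary rates $\lambda_i>0$ $(i\geq0)$ and $\mu_i>0$ $(i\geq1)$.

\begin{definition}
Three distinct states form a \emph{test triple} $(x,y,z)$ if $x$ and $y$ lie in the same component of $G-z$ and $\{y,z\}$ is not a bridge (it need not be an edge). We consider the two conditions
\begin{align*}
(\mathrm C_+)\qquad & c_{xz}\geq c_{yz}\quad\text{for every test triple }(x,y,z),\\
(\mathrm C_-)\qquad & c_{xz}\leq c_{yz}\quad\text{for every test triple }(x,y,z).
\end{align*}
We call $Q_d$ \emph{locally constant} if, for every $z$, the function $x\mapsto c_{xz}$ is constant on each component of $G-z$.
\end{definition}

\begin{remark}\label{re:cases}
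(i) If $G$ has no cut vertex, every triple of distinct states is a test triple. Each condition then says that $c_{xz}=\gamma_z$ for all $x\neq z$, which is resetting.

(ii) Let $E=\Z$, and let $Q_d$ have only downward jumps. Both conditions require numbers $\alpha_j\geq0$ such that $c_{ij}=\alpha_j$ for $i\geq j+2$. In addition \Cp\ requires $c_{j+1,j}\geq\alpha_j$, and \Cm\ requires $c_{j+1,j}\leq\alpha_j$. When
\begin{equation}\label{eq:thr}
c_{ij}=\alpha_j\qquad\text{for all } i>j,
\end{equation}
we speak of \emph{threshold catastrophes}: type $j$ occurs at rate $\alpha_j$ and replaces $N_t$ by $N_t\wedge j$. The sum $\sum_j\alpha_j$ may be infinite. The model of~\cite{L} has $\alpha_0=\alpha$, $\alpha_1=\beta$ and no other types, once its $\beta$-jump from $0$ to $1$ is counted as a birth.
\end{remark}

\section{The transition function}

We begin with the structure behind the two conditions. On the line, identity (\ref{eq:kappa}) below is the infinitesimal form of the Siegmund duality used in~\cite{BCDW,CP1}. The sufficiency part of Theorem~\ref{th:real} on a finite path is close to those works.

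\begin{lemma}\label{le:str}
{\rm(i)} Under \Cp\ we have $Q_d=Q_0+B$, and under \Cm\ we have $Q_d=Q_0-B$. Here $Q_0=(c^0_{xy})$ is a locally constant catastrophe matrix, and $B=(b_{xy})$ is a conservative $q$-matrix whose off-diagonal entries vanish except on bridges.

{\rm(ii)} For $x\sim y$ put $\kappa_{xy}=c^0_{xy}+c^0_{yx}+\sum_{z\neq x,y}c^0_{xz}$. Then $\kappa_{xy}=\kappa_{yx}$, and for every function $f$,
\begin{equation}\label{eq:kappa}
Q_0f(y)-Q_0f(x)=-\kappa_{xy}\,(f(y)-f(x)).
\end{equation}

{\rm(iii)} Fix $o\in E$. If a connected set $F$ contains $o$ and all $z$ with $c^0_{oz}>0$, then no jump of $Q_0$ leaves $F$.
\end{lemma}

\begin{proof}
(i) Let $U$ be a component of $G-z$. At most one state of $U$ is joined to $z$ by a bridge. On the other states of $U$, either condition makes $c_{\cdot z}$ constant. Let $c^0_{\cdot z}$ be this constant on all of $U$; if $U=\{x\}$, let $c^0_{xz}=c_{xz}$. Off the diagonal, $Q_d-Q_0$ then vanishes except on bridges, where it has the required sign.

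(ii) Subtract $Q_0f(x)=\sum_{z\ne x}c^0_{xz}(f(z)-f(x))$ from the same expression at $y$, and use $c^0_{xz}=c^0_{yz}$ for $z\neq x,y$.

(iii) If $z\notin F$, then $F$ lies in one component of $G-z$. Hence $c^0_{xz}=c^0_{oz}=0$ for $x\in F$.
\end{proof}

The next three lemmas construct birth and death rates that expose any failure of \Cp\ or \Cm. Write $c(x,A)=\sum_{z\in A}c_{xz}$. For $k\geq2$, a \emph{$k$-partition} is a partition of $E$ into nonempty connected sets $I_0,\dots,I_k$, with an edge between $I_{i-1}$ and $I_i$ for each $i$, together with marked states $x_i\in I_i$. Its \emph{defect} is
\[
\delta=c(x_{k-1},I_0)-c(x_k,I_0).
\]

\begin{lemma}\label{le:part}
Let $E$ be finite, and let $(x,y,z)$ be a test triple with $c_{xz}\neq c_{yz}$. Then there is a $3$-partition with nonzero defect or a $2$-partition with defect $c_{xz}-c_{yz}$.
\end{lemma}

\begin{proof}
Take a path $P$ from $x$ to $y$ that avoids $z$. Since $\{y,z\}$ is not a bridge, $P$ extends to a spanning tree $T$ that does not contain $\{y,z\}$ as an edge. For $v\notin P$, let $T_v$ consist of $v$ and all states whose path to $P$ in $T$ passes through $v$. Put $\Delta(A)=c(x,A)-c(y,A)$.

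Suppose $v$ is at distance at least $2$ from $P$ in $T$. Delete from $T$ the first two edges on the way from $v$ to $P$, and the edge of $P$ at $y$. The four pieces form a $3$-partition with $I_0=T_v$, in which one of $I_2,I_3$ contains $x$ and the other contains $y$. Marking $x$ and $y$ gives the defect $\pm\Delta(T_v)$.

We may therefore assume that $\Delta(T_v)=0$ for all such $v$. The set $T_z\setminus\{z\}$ is a disjoint union of sets of this kind, so $\Delta(T_z)=c_{xz}-c_{yz}\neq0$. Thus $z$ is joined by an edge of $T$ to a state of $P$, and this state is not $y$. Delete that edge and the edge of $P$ at $y$. We obtain a $2$-partition with $I_0=T_z$, $x_1=x$ and $x_2=y$, whose defect is $\Delta(T_z)$.
\end{proof}

The first step of the following proof is the classical splitting of a Jordan block under perturbation; see Moro, Burke and Overton~\cite{MBO}.

\begin{lemma}\label{le:jordan}
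Let $E$ be finite, let $\delta$ be the defect of a $k$-partition, and let $\zeta\in\mathbb C$ satisfy $\zeta^k=\delta$. There are birth-death matrices $\hat Q_s$ on $G$ such that, as $s\to\infty$, $\gap(\hat Q_s)=s+O(1)$ and $\hat Q_s+Q_d$ has an eigenvalue
\begin{equation}\label{eq:pole}
-s+s^{1-1/k}(\zeta+o(1)).
\end{equation}
\end{lemma}

\begin{proof}
On $\{0,\dots,k\}$, let $C=(c(x_i,I_j))$, and let $J$ be the $q$-matrix that jumps from $i$ to $i+1$ at rate $1$ for $i<k$. Both annihilate constants, so both act on the differences $f(n)-f(n-1)$, $1\leq n\leq k$. In these coordinates $J$ becomes $S-I$, where $S_{n,n+1}=1$ and the other entries of $S$ are $0$. The matrix $C$ becomes a matrix $C'$ with $C'_{k1}=C_{k-1,0}-C_{k,0}=\delta$.

Multiplying the $(i,j)$ entry by $s^{(i-j)/k}$ is a similarity. After it, $s^{-(1-1/k)}(sS+C')$ converges to the matrix obtained from $S$ by placing $\delta$ in position $(k,1)$. This limit has characteristic polynomial $\lambda^k-\delta$. Hence $sJ+C$ has an eigenvalue of the form (\ref{eq:pole}).

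Now fix $s$, and take $\varepsilon\in(0,1)$ and $R>0$. Choose $m$ with $m(I_i)=\varepsilon^{-i}$ and $m_{x_i}\geq(1-\varepsilon)m(I_i)$. Give weight $R$ to the edges inside the sets $I_i$, weight $s\varepsilon^{-i}$ to one edge between $I_i$ and $I_{i+1}$ for each $i<k$, and weight $\varepsilon$ to all other edges. The resulting birth-death matrix is $RB_1+B_2$, where $B_1$ accounts for the edges inside the sets $I_i$.

The matrix $B_1$ is self-adjoint on $\ell^2(m)$, and its kernel consists of the functions that are constant on each $I_i$. The compression of a matrix $L$ to this kernel is
\[
\bar L_{ij}=\frac1{m(I_i)}\sum_{u\in I_i}\sum_{v\in I_j}m_uL_{uv}.
\]
In a basis of eigenvectors of $B_1$ one sees that, as $R\to\infty$, the polynomial $R^{k+1-|E|}\det(\lambda-RB_1-L)$ converges to a nonzero multiple of $\det(\lambda-\bar L)$. So $k+1$ eigenvalues of $RB_1+L$ converge to those of $\bar L$, and the others tend to infinity.

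Apply this with $L=B_2$ and with $L=B_2+Q_d$. As $\varepsilon\to0$, the two compressions tend to $sJ$ and $sJ+C$. The eigenvalues of $sJ$ are $0,-s,\dots,-s$. It remains to choose, for each $s$, first $\varepsilon$ small and then $R$ large.
\end{proof}

We say that the resolvent \emph{has a pole at} $\theta$ if some $\pi_{xy}(\lambda)$ continues meromorphically to a disc centred at $0$ and has a pole at $\theta$ in that disc. For finite $E$ the poles are the eigenvalues of $Q$.

\begin{lemma}\label{le:ext}
Let $E$ be finite or infinite, and suppose that \Cp\ fails. Then there are $k\in\{2,3\}$, a number $\zeta$ with $\operatorname{Im}\zeta>0$, and birth-death matrices $\hat Q_s$ on $G$ such that, as $s\to\infty$:

{\rm(a)} $\hat Q_s$ and $\hat Q_s+Q_d$ are regular and positive recurrent;

{\rm(b)} the resolvent of $\hat Q_s+Q_d$ has a pole of the form {\rm(\ref{eq:pole})};

{\rm(c)} $\gap(\hat Q_s)\geq s-O(1)$.

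\noindent If \Cm\ fails, the same holds with $\operatorname{Re}\zeta>0$ in place of $\operatorname{Im}\zeta>0$.
\end{lemma}

\begin{proof}
A nonzero real number has a cube root in the upper half-plane and a cube root in the right half-plane. A negative number has a square root in the former, and a positive number has one in the latter. For finite $E$, the claim therefore follows from Lemmas~\ref{le:part} and~\ref{le:jordan}.

Let $E$ be infinite, and let $(x,y,z)$ violate the condition. Choose a finite connected set $F$ that contains the supports of rows $x$ and $y$ of $Q_d$, and such that $(x,y,z)$ is a test triple of the induced graph $G[F]$. For $v\notin F$ choose a neighbour $v^-$ closer to $F$. Let $\bar v$ be the state of $F$ reached by iterating $v\mapsto v^-$, with $\bar v=v$ on $F$. The catastrophe matrix
\[
Q^F_d=\Big(\sum_{v:\,\bar v=b}c_{av}:\ a,b\in F\Big)
\]
violates the same condition on $G[F]$. Fix $s$, and let $\hat Q^F$ be the matrix given by the finite case. We extend it to $G$.

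List $E\setminus F$ as $v_1,v_2,\dots$ in order of distance from $F$. For $\varepsilon\in(0,1)$ put $R_n=2^n(1+|c_{v_nv_n}|)/\varepsilon$, and define successively
\[
w_{v_nv_n^-}=\varepsilon\, m_{v_n^-}/\deg v_n^-,\qquad m_{v_n}=w_{v_nv_n^-}/R_n .
\]
Give each remaining edge $\{u,v\}$ outside $G[F]$ the weight $\varepsilon\min(m_u/\deg u,\,m_v/\deg v)$. In the resulting matrix $\hat Q$, the state $v_n$ has a \emph{main clock} of rate $R_n$ leading to $v_n^-$. All other new rates out of any one state add up to at most $\varepsilon$.

Let $\tau$ be the entrance time of the $Q$-process into $F$. Divide $[0,\tau]$ into runs, ending a run whenever a clock other than a main clock rings. A run has finitely many steps and visits no state twice. The probability that it is ended by such a clock is at most $\sum_n\varepsilon2^{-n}=\varepsilon$. Fix $M>0$ and let $\varepsilon$ be small. Given the sequence of clocks that ring, the holding times are independent, and the duration $T$ of a run satisfies
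\[
\mathbb Ee^{MT}\leq\prod_n(1-M\varepsilon2^{-n})^{-1}\leq(1-M\varepsilon)^{-1}.
\]
Hence, for every $v\in E$,
\begin{equation}\label{eq:tau}
\mathbb P_v(N_\tau\neq\bar v)\leq\varepsilon,\qquad
\mathbb E_ve^{M\tau}\leq\sum_{l\geq1}\frac{\varepsilon^{l-1}}{(1-M\varepsilon)^l}=\frac1{1-(M+1)\varepsilon}.
\end{equation}
The same bounds hold without catastrophes. In both cases the finite set $F$ is reached after finitely many jumps and in bounded mean time. This proves (a).

By (\ref{eq:tau}), the function $\Gamma_{vb}(\lambda)=\mathbb E_v[e^{-\lambda\tau};N_\tau=b]$ is analytic for $|\lambda|<M$, and it tends to $\delta_{\bar vb}$ uniformly in $v$ and $\lambda$ as $\varepsilon\to0$. The strong Markov property gives $\pi_{vb}=\sum_{a\in F}\Gamma_{va}\pi_{ab}$ for $b\in F$. So the backward equations read
\[
\Xi(\lambda)\,(\pi_{ab}(\lambda))_{a,b\in F}=I,\qquad\text{where}\quad
\Xi_{ab}(\lambda)=\lambda\delta_{ab}-\sum_vq_{av}\Gamma_{vb}(\lambda).
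\]
As $\varepsilon\to0$, $\Xi(\lambda)$ tends to $\lambda-\hat Q^F-Q_d^F$ uniformly on the disc. Take $M$ larger than the moduli of all eigenvalues of $\hat Q^F$ and $\hat Q^F+Q^F_d$. By Hurwitz's theorem, for small $\varepsilon$ the function $\det\Xi$ has a zero within distance $1$ of the eigenvalue (\ref{eq:pole}). Some entry of $\Xi^{-1}$ has a pole there, which proves (b).

For (c), let $0<\eta<\gap(\hat Q^F)$. By Hurwitz's theorem, for small $\varepsilon$ the function $\det\hat\Xi$ has exactly one zero in $|\lambda|<\eta$. This zero is $0$, because $\hat\Xi(0)$ annihilates constants. By reversibility, for every $v\in E$,
\[
\hat\pi_{vv}(\lambda)=\mathbb E_v\int_0^\tau e^{-\lambda t}1_{\{\hat N_t=v\}}\,dt
+\sum_{a,b\in F}\frac{m_v}{m_a}\hat\Gamma_{va}(\lambda)\hat\Gamma_{vb}(\lambda)\hat\pi_{ba}(\lambda).
\]
Thus $\hat\pi_{vv}$ continues analytically to $0<|\lambda|<\eta$. It is the Stieltjes transform of the spectral measure of $-\hat Q$ at $v$, so that measure has no mass in $(0,\eta)$. Since $v$ is arbitrary, $\gap(\hat Q)\geq\eta$.
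\end{proof}

We can now prove the first classification.

\begin{theorem}\label{th:real}
For a catastrophe matrix $Q_d$, the following are equivalent.

{\rm(i)} Condition \Cp\ holds.

{\rm(ii)} For every birth-death matrix $\hat Q$ on $G$ such that $\hat Q+Q_d$ is regular, and for all $x,y\in E$, there is a finite signed measure $\psi_{xy}$ on $[0,\infty)$ with
\begin{equation}\label{eq:rep}
p_{xy}(t)=\int_{[0,\infty)}e^{-ut}\,\psi_{xy}(du),\qquad t\geq0 .
\end{equation}
If \Cp\ fails, then $\hat Q$ can be chosen so that $\hat Q+Q_d$ is regular and its resolvent has a pole with arbitrarily large imaginary part.
\end{theorem}

\begin{proof}
Under (\ref{eq:rep}) every $\pi_{xy}$ is analytic off $(-\infty,0]$. So Lemma~\ref{le:ext} gives (ii)$\Rightarrow$(i) and the last assertion.

Assume (i), and write $Q_d=Q_0+B$ as in Lemma~\ref{le:str}. By Kolmogorov's cycle criterion, changing the rates across bridges preserves reversibility. Hence $\hat Q+B$ is a birth-death matrix, and we may assume $Q_d=Q_0$.

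Suppose first that $E$ is finite. Write $\nabla f(x,y)=f(y)-f(x)$. On functions modulo constants, use the inner product
\[
\cE(f,g)=\sum_{e}w_e\nabla f(e)\nabla g(e)=-\sum_xm_x\hat Qf(x)\,g(x),
\]
where $e$ runs over the edges, each with one orientation. By (\ref{eq:kappa}),
\begin{equation}\label{eq:D}
\cD(f,g):=-\cE(f,Qg)=\sum_xm_x\hat Qf(x)\hat Qg(x)+\sum_e\kappa_ew_e\nabla f(e)\nabla g(e).
\end{equation}
This form is symmetric and positive definite modulo constants. So there is an $\cE$-orthonormal basis $(\phi_l)$ of eigenvectors of $-Q$ with eigenvalues $u_l>0$. After adding constants, we have $Q\phi_l=-u_l\phi_l$ exactly. Expanding the indicator of $y$ gives
\begin{equation}\label{eq:exp}
p_{xy}(t)=p_{xy}(\infty)-m_y\sum_le^{-u_lt}\phi_l(x)\,\hat Q\phi_l(y).
\end{equation}

We need a bound on the coefficients that involves only states near $x$ and $y$. By (\ref{eq:D}), $|\hat Qf(y)|\leq m_y^{-1/2}\cD(f,f)^{1/2}$. For each $z$ with $c_{xz}>0$, fix a self-avoiding path $P_{xz}$ from $x$ to $z$. Local constancy gives $\kappa_e\geq c_{xz}$ on this path. Therefore
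\[
|Qf(x)|\leq K_x\cD(f,f)^{1/2},\qquad
K_x=m_x^{-1/2}+\sum_{z:\,c_{xz}>0}\ \sum_{e\in P_{xz}}(c_{xz}/w_e)^{1/2}.
\]
The functions $u_l^{-1/2}\phi_l$ are $\cD$-orthonormal, so Bessel's inequality yields
\[
\sum_lu_l\phi_l(x)^2\leq K_x^2,\qquad \sum_lu_l^{-1}(\hat Q\phi_l(y))^2\leq m_y^{-1}.
\]
By the Cauchy--Schwarz inequality, the measure in (\ref{eq:exp}) has total variation at most $1+K_x\sqrt{m_y}$.

If $E$ is infinite, exhaust it by finite connected sets $F$ as in Lemma~\ref{le:str}(iii), and restrict $m$, $w$ and $Q_0$ to $G[F]$. The resulting chain agrees with $N$ until $N$ leaves $F$. By regularity, its transition probabilities converge to $p_{xy}(t)$. For large $F$ the bound $1+K_x\sqrt{m_y}$ does not depend on $F$, so a subsequence of the representing measures converges weakly$^*$ in the dual of $C_0[0,\infty)$. This gives (\ref{eq:rep}) for $t>0$, and the case $t=0$ follows by continuity.
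\end{proof}

On $\Z$ the transition function can be made explicit. Let $\hat Q$ be regular, let $Q_d$ be given by (\ref{eq:thr}), and put $\kappa_n=\sum_{j<n}\alpha_j$. Define
\begin{equation}\label{eq:h}
h_0=h_1=1,\qquad \mu_n(h_{n+1}-h_n)=\lambda_{n-1}(h_n-h_{n-1})+\kappa_nh_n,\quad n\geq1 .
\end{equation}
This sequence is nondecreasing. Let $\{Y_t:t\geq0\}$ be the birth-death process \emph{without catastrophes} whose rates are
\[
\tilde\lambda_n=\lambda_nh_n/h_{n+1},\qquad \tilde\mu_n=\mu_nh_{n+1}/h_n .
\]
Both $N$ and $Y$ can be coupled to stay below $\hat N$, so neither explodes. The proof of the next theorem removes a killing term by an $h$-transform, as in Chen and Zhang~\cite{CZ}.

\begin{theorem}\label{th:line}
For threshold catastrophes and regular $\hat Q$, and for all $j,n\in\Z$,
\begin{equation}\label{eq:line}
\mathbb P_j(N_t\geq n)=h_n\Big[\frac{\mathbb P_j(Y_t\geq n)}{h_j}
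+\sum_{i<j}\Big(\frac1{h_i}-\frac1{h_{i+1}}\Big)\mathbb P_i(Y_t\geq n)\Big].
\end{equation}
In particular, $p_{00}(t)=\mathbb P_0(Y_t=0)$.
\end{theorem}

\begin{proof}
The case $n=0$ is trivial. By regularity, it suffices to treat the chains on $\{0,\dots,M\}$ obtained by suppressing births at a large state $M$. By (\ref{eq:kappa}), $Q$ acts on the differences $f(i)-f(i-1)$, $1\leq i\leq M$, as the tridiagonal matrix
\begin{equation}\label{eq:A}
A_{i,i-1}=\mu_{i-1},\qquad A_{ii}=-(\lambda_{i-1}+\mu_i+\kappa_i),\qquad A_{i,i+1}=\lambda_i .
\end{equation}
Equation (\ref{eq:h}) says that $\tilde\lambda_{i-1}+\tilde\mu_i=\lambda_{i-1}+\mu_i+\kappa_i$. So the corresponding matrix for $Y$ is $(h_iA_{in}/h_n)$.

Put $u_i=\mathbb P_i(N_t\geq n)$ and $v_i=\mathbb P_i(Y_t\geq n)$. Then
\[
u_i-u_{i-1}=(e^{tA})_{in}=\frac{h_n}{h_i}(v_i-v_{i-1}).
\]
Since $h_1=1$ and $\tilde\lambda_0=\lambda_0$, the backward equations give $u_0'=\lambda_0(u_1-u_0)=h_nv_0'$. Both $u_0$ and $v_0$ vanish at $t=0$, so $u_0=h_nv_0$. Summation by parts now gives (\ref{eq:line}). The last assertion is the case $j=0$, $n=1$.
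\end{proof}

\section{The rate of convergence}

We next ask when catastrophes can never slow down convergence. Under \Cm\ the matrix $\hat Q-B$ may have negative off-diagonal entries, and $Q$ may have non-real eigenvalues. We replace the symmetry (\ref{eq:D}) by an inequality for a modified energy.

Let $E$ be finite, let $Q_d=Q_0-B$ be as in Lemma~\ref{le:str}, and fix $\varepsilon>0$. For $x\sim y$ put
\[
r_{xy}=\hat q_{xy}-b_{xy},\qquad
\rho_{xy}=\begin{cases}|r_{xy}|,& r_{xy}\neq0,\\[1mm]
\varepsilon^2\big/\big[(1+\sum_{z\sim x}|r_{xz}|)\deg x\big],& r_{xy}=0.\end{cases}
\]
The positive rates $\rho_{xy}$ differ from $\hat q_{xy}$ only on bridges. Hence $\rho_{xy}=w'_{xy}/m'_x$ for some positive $m'$ and symmetric $w'$. Let $\cE'$ be the form $\cE$ with $w'$ in place of $w$.

\begin{lemma}\label{le:energy}
For every real function $f$ on $E$,
\[
-\cE'(f,Qf)\geq(\gap(\hat Q)-2\varepsilon)\,\cE'(f,f).
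\]
\end{lemma}

\begin{proof}
All sums over $y$ below run over the neighbours of $x$. Put $g_{xy}=\sqrt{w'_{xy}}\,\nabla f(x,y)$ and $|g_x|^2=\sum_yg_{xy}^2$, so that $\sum_x|g_x|^2=2\cE'(f,f)$. With $r^\pm$ the positive and negative parts of $r$, let
\[
S_x^\pm=\sum_y\sqrt{r^\pm_{xy}}\,g_{xy},\qquad S^0_x=\sum_{y:\,r_{xy}=0}\sqrt{\rho_{xy}}\,g_{xy}.
\]
We have $Q=(\hat Q-B)+Q_0$. Summing by parts in the first term and using (\ref{eq:kappa}) in the second, we get
\begin{equation}\label{eq:en1}
-\cE'(f,Qf)=\sum_x(S^+_x+S^-_x+S^0_x)(S^+_x-S^-_x)+\sum_e\kappa_eg_e^2 .
\end{equation}
The Cauchy--Schwarz inequality gives
\[
|S^0_x(S^+_x-S^-_x)|\leq\varepsilon|g_x|^2,\qquad (S^-_x)^2\leq|g_x|^2\sum_yr^-_{xy}.
\]

Put $b_x=\sum_yb_{xy}$. Off the diagonal $b\leq c^0$, because $Q_d$ is a $q$-matrix. If $x\sim y$ and $z\neq x,y$, at most one of $b_{xz},b_{yz}$ is positive, since a triangle contains no bridge. It follows that $\kappa_{xy}\geq b_x+b_y$. So the last sum in (\ref{eq:en1}) is at least $\sum_xb_x|g_x|^2$. Moreover
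\[
b_x-\sum_yr^-_{xy}=\sum_y(\hat q_{xy}-r^+_{xy}),
\]
and each term on the right is nonnegative. Combining these facts,
\begin{equation}\label{eq:en2}
-\cE'(f,Qf)+2\varepsilon\,\cE'(f,f)\geq\sum_x\Big[(S^+_x)^2+\sum_y(\hat q_{xy}-r^+_{xy})g_{xy}^2\Big].
\end{equation}

For the ordered pairs $x\sim y$, take independent random signs $\xi_{xy}$ with mean $(r^+_{xy}/\hat q_{xy})^{1/2}$. The right side of (\ref{eq:en2}) equals
\begin{equation}\label{eq:en3}
\mathbb E\sum_x\Big(\sum_y\xi_{xy}\sqrt{\hat q_{xy}}\,g_{xy}\Big)^2 .
\end{equation}
Fix an outcome of the signs. We have $\xi_{xy}=1$ on every edge that lies on a cycle. So there are signs $\sigma_x$ such that $\sigma_x\xi_{xy}=\sigma_y\xi_{yx}$ for all $x\sim y$. On an edge of a cycle, $\sigma_x=\sigma_y$ and $w'_{xy}/w_{xy}=m'_x/m_x=m'_y/m_y$. Hence the symmetric factor $\sigma_x\xi_{xy}(w'_{xy}/w_{xy})^{1/2}$ is constant along every cycle. Its product with $\nabla f$ is therefore again a gradient: there is a function $\tilde f$ with
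\[
\sqrt{w_{xy}}\,\nabla\tilde f(x,y)=\sigma_x\xi_{xy}g_{xy}.
\]
The sum over $x$ in (\ref{eq:en3}) is then $\sum_xm_x(\hat Q\tilde f(x))^2$. By the spectral theorem for $\hat Q$, this is at least $\gap(\hat Q)\,\cE(\tilde f,\tilde f)=\gap(\hat Q)\,\cE'(f,f)$.
\end{proof}

\begin{theorem}\label{th:gap}
For a catastrophe matrix $Q_d$, the following are equivalent.

{\rm(i)} Condition \Cm\ holds.

{\rm(ii)} For every regular, positive recurrent birth-death matrix $\hat Q$ on $G$ such that $\hat Q+Q_d$ is regular,
\[
\gap(\hat Q+Q_d)\geq\gap(\hat Q).
\]
If \Cm\ fails, then $\gap(\hat Q)-\gap(\hat Q+Q_d)$ is unbounded above over such $\hat Q$.
\end{theorem}

\begin{proof}
The function $\pi_{xy}(\lambda)-p_{xy}(\infty)/\lambda$ is analytic for $\operatorname{Re}\lambda>-\gap(Q)$. So a nonzero pole $\theta$ forces $\gap(Q)\leq-\operatorname{Re}\theta$. If \Cm\ fails, Lemma~\ref{le:ext} then gives
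\[
\gap(\hat Q_s)-\gap(\hat Q_s+Q_d)\geq s^{1-1/k}(\operatorname{Re}\zeta+o(1))\longrightarrow\infty .
\]
This proves (ii)$\Rightarrow$(i) and the last assertion.

Assume (i). We may suppose $\gap(\hat Q)>0$. Take $0<2\varepsilon<\eta<\eta_1<\gap(\hat Q)$. The measure $m$ is finite, and the $\hat Q$-semigroup is self-adjoint on $\ell^2(m)$. By the definition of $\gap(\hat Q)$, the spectral measures of the point indicators have no mass in $(0,\eta_1)$, so this interval is free of spectrum. If $\nabla f$ vanishes off finitely many edges, then $f$ is bounded and $\hat Qf$ has finite support. By Dynkin's formula such an $f$ lies in the domain of the generator. Hence
\begin{equation}\label{eq:poin}
\cE(f,f)\geq\eta_1\min_{a\in\mathbb R}\sum_xm_x(f(x)-a)^2 .
\end{equation}

We construct finite approximations whose gap is at least $\eta$. Let $F$ be a finite set as in Lemma~\ref{le:str}(iii), with $F=E$ if $E$ is finite. Call two distinct states of $F$ \emph{linked} if they have neighbours in the same component of $G-F$. Restrict $m$ and $w$ to $G[F]$, and add a weight $W$ to every linked pair, creating an edge if there is none. This gives a birth-death matrix $\hat Q^F$ on a graph $G_F$.

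For large $W$ we have $\gap(\hat Q^F)\geq\eta$. Otherwise, a limit of normalized minimizers as $W\to\infty$ would be a function $f$ on $F$ that takes equal values on linked pairs, satisfies $\min_a\sum_{x\in F}m_x(f(x)-a)^2=1$, and has energy at most $\eta$ on $G[F]$. Extend $f$ to each component of $G-F$ by its value at the neighbours of that component. This adds no energy, and so contradicts (\ref{eq:poin}).

Every new edge of $G_F$ corresponds to a path of $G$ whose interior lies outside $F$. Therefore $Q_0$ is locally constant on $G_F$, and the bridges of $G$ inside $F$ are bridges of $G_F$. No jump of $B$ leaves $F$, because $b\leq c^0$ off the diagonal. Thus Lemma~\ref{le:energy} applies to $\hat Q^F+Q_d$ on $F$. Denote the transition probabilities of this chain by $p^F$. Differentiating in $t$ and using the lemma, we obtain
\[
\cE'\big(p^F_{\cdot y}(t),p^F_{\cdot y}(t)\big)\leq e^{-2(\eta-2\varepsilon)t}\,\cE'(1_{\{y\}},1_{\{y\}}).
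\]

Normalize $m'_o=1$. The rates $\rho_{xy}$ depend only on row $x$, so the weight $w'_e$ of a fixed edge of $G$ does not depend on $F$ once $F$ is large. Hence, for fixed $x,y,z$,
\[
|p^F_{zy}(t)-p^F_{xy}(t)|\leq Ke^{-(\eta-2\varepsilon)t},
\]
with $K$ independent of $t$ and of large $F$. For large $F$, the backward equation
\[
\frac d{dt}p^F_{xy}(t)=\sum_zq_{xz}\big(p^F_{zy}(t)-p^F_{xy}(t)\big)
\]
has a fixed finite set of terms. Integrating it gives $|p^F_{xy}(t')-p^F_{xy}(t)|\leq K'e^{-(\eta-2\varepsilon)t}$ for $t'>t$.

The finite chain agrees with $N$ until it reaches a state with a neighbour outside $F$. By regularity, $p^F_{xy}(t)\to p_{xy}(t)$ as $F\uparrow E$. It follows that $\gap(Q)\geq\eta-2\varepsilon$, and this proves (ii).
\end{proof}

Together with Remark~\ref{re:cases}, the two classifications give the following.

\begin{corollary}
{\rm(i)} Suppose $G$ has no cut vertex, for example $G=\Z^d$ with $d\geq2$. Then statement {\rm(ii)} of Theorem~\ref{th:real} and statement {\rm(ii)} of Theorem~\ref{th:gap} are each equivalent to resetting, that is, to $c_{xz}=\gamma_z$ for all $x\neq z$.

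{\rm(ii)} On $\Z$, a catastrophe matrix with only downward jumps has both properties if and only if it is of the threshold form {\rm(\ref{eq:thr})}. It has neither property if $c_{i0}$ is not constant for $i\geq2$.
\end{corollary}

\begin{remark}
Binomial, geometric and uniform catastrophes occurring at a constant rate $\gamma>0$ have $c_{i0}=\gamma(1-p)^i$, $\gamma p^{i-1}$ and $\gamma/i$ respectively, where $0<p<1$. So each of them produces non-real poles for some birth-death process, and slows the convergence of some birth-death process. This does not exclude good behaviour for particular rates. For instance, on a finite path $\hat Q$ has simple eigenvalues, and they stay real under every sufficiently small $Q_d$.
\end{remark}

\section{The first effective catastrophe}

Li~\cite{L} motivates the study of effective catastrophes by the difficulty of separating catastrophes from natural deaths. We make this precise on $\Z$ for an observer who sees only whether the system is empty. Started from $0$, the process $1_{\{N_t=0\}}$ is regenerative, so its law is determined by $p_{00}$.

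\begin{theorem}\label{th:hidden}
Let $Q_d$ be a catastrophe matrix on $\Z$ with only downward jumps. Then \Cp\ holds if and only if, for every regular birth-death matrix $\hat Q$, some regular birth-death process without catastrophes has the same function $p_{00}$ as the $(\hat Q+Q_d)$-process.
\end{theorem}

\begin{proof}
If \Cp\ holds, add the excess $c_{j+1,j}-\alpha_j\geq0$ to $\mu_{j+1}$ and apply Theorem~\ref{th:line}.

If \Cp\ fails, it fails on some path $\{0,\dots,M\}$. Let $Q^M$ be the matrix on this path with births at $M$ suppressed. By Lemma~\ref{le:ext}, $Q^M$ has a non-real eigenvalue for a nonempty open set of birth and death rates. We have
\[
\pi^M_{00}(\lambda)=\frac{\det(\lambda-Q^M_*)}{\det(\lambda-Q^M)},
\]
where the star deletes row and column $0$. The resultant of these two polynomials is a polynomial in the birth and death rates, and it is not identically zero. Indeed, multiply those rates by $s$ and let $s\to\infty$. The roots divided by $s$ tend to the eigenvalues of $\hat Q^M_*$ and $\hat Q^M$, which interlace strictly. So we can choose rates for which $\pi^M_{00}$ has a non-real pole. For these rates $p^M_{00}$ is not completely monotone.

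Extend the rates to $\Z$ by taking $\lambda_M=\varepsilon$ and all later rates equal to $1$. Then $|p_{00}(t)-p^M_{00}(t)|\leq\varepsilon t$. Complete monotonicity is preserved by pointwise limits, so $p_{00}$ is not completely monotone for small $\varepsilon$. For a regular birth-death process without catastrophes it always is~\cite{KM}.
\end{proof}

For threshold catastrophes, the information missing from $p_{00}$ is carried by one random time. A catastrophe of type $j$ is \emph{effective} if it occurs while the population exceeds $j$. Let $C_0\leq\infty$ be the time of the first effective catastrophe when $N_0=0$. Its type is not recorded.

\begin{theorem}
For threshold catastrophes and regular $\hat Q$, the function $p_{00}$ and the law of $C_0$ together determine the three sequences $(\lambda_n)$, $(\mu_n)$ and $(\alpha_n)$.
\end{theorem}

\begin{proof}
Started from $0$, the process reaches $M$ by time $t$ with probability $O(t^M)$ as $t\downarrow0$. So each coefficient of the expansions of $p_{00}(t)$ and $\mathbb P(C_0>t)$ at $t=0$ can be computed in a large finite truncation.

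In the truncation, the proof of Theorem~\ref{th:line} gives $-p_{00}'(t)=\lambda_0(e^{tA})_{11}$, with $A$ as in (\ref{eq:A}). Thus $p_{00}$ determines $\lambda_0$ and all the numbers $(A^l)_{11}$. Put
\[
d_n=\lambda_{n-1}+\mu_n+\kappa_n,\qquad a_n=\lambda_n\mu_n>0,\qquad n\geq1 .
\]
Summing over closed walks shows that $(A^{2n-1})_{11}$ equals $-a_1\cdots a_{n-1}d_n$ plus a polynomial in $d_i,a_i$ $(i<n)$. Likewise $(A^{2n})_{11}$ equals $a_1\cdots a_n$ plus a polynomial in $d_i$ $(i\leq n)$ and $a_i$ $(i<n)$. Hence $p_{00}$ determines every $d_n$ and $a_n$.

The time $C_0$ has the law of the lifetime of $\hat N$ killed at rate $\kappa_n$ in state $n$. Let $K=\operatorname{diag}(\kappa_n)$. The coefficient of $t^{n+1}/(n+1)!$ in $\mathbb P(C_0>t)$ is
\[
\big((\hat Q-K)^{n+1}1\big)(0)=-\big((\hat Q-K)^n\kappa\big)(0).
\]
Only one walk of $n$ steps leads from $0$ to $n$. So this coefficient equals $-\lambda_0\cdots\lambda_{n-1}\kappa_n$ plus a polynomial in $\lambda_i,\mu_i,\kappa_i$ $(i<n)$.

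We know $\lambda_0$, and $\mu_0=\kappa_0=0$. Suppose $\lambda_i,\mu_i,\kappa_i$ are known for $i<n$. The law of $C_0$ then gives $\kappa_n$, after which
\[
\mu_n=d_n-\lambda_{n-1}-\kappa_n,\qquad\lambda_n=a_n/\mu_n .
\]
By induction all these rates are determined, and so is $\alpha_n=\kappa_{n+1}-\kappa_n$.
\end{proof}

\end{document}
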